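\documentclass[a4paper,leqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{propos}{Proposition}
\newtheorem{clr}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Vl}{\underline{V}}
\newcommand{\Vu}{\overline{V}}

\begin{document}

\title[The constrained solutions of the shallow lake equation]{The constrained solutions of the shallow lake equation: comparison, classification and behaviour at infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find all constrained viscosity solutions of the Bellman equation of the shallow lake problem, for every noise level and every bounded, nonnegative, locally Lipschitz recycling rate. They form an ordered one-parameter family, in which we locate the welfare function when it is finite. The main step is a necessary and sufficient condition for a subsolution that is bounded above near zero to lie below a supersolution. When the welfare function is finite and the recycling rate is analytic at infinity, we also obtain a convergent expansion at infinity.\\
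\\
{\em 2020 Mathematics Subject Classification}: 49L25, 93E20, 35B51\\
\\
{\em Keywords}: Shallow lake, viscosity solution, comparison principle, nonuniqueness
\end{abstract}

\maketitle

\section{Introduction}

This paper asks how far the Bellman equation of the shallow lake problem determines the welfare function. The problem is a standard model of an ecosystem that is valuable both when it is clean and as a place to discharge waste; see \cite{CLB} and \cite{MXZ}.

The phosphorus content $x(t)$ of the lake follows the equation
\begin{equation}\label{dyn}
dx(t)=\big(u(t)-bx(t)+r(x(t))\big)\,dt+\sigma x(t)\,dW(t),\qquad x(0)=x\ge0 .
\end{equation}
Here $u(t)>0$ is the load chosen by a planner, $b>0$ is a loss rate and $\sigma\ge0$ is the size of the noise. The function $r$ describes recycling from the sediment, the usual choice being $r(x)=x^2/(1+x^2)$. Given $\rho,c>0$, the welfare function is
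\begin{equation}\label{welfare}
V(x)=\sup_u J(x;u),\qquad J(x;u)=\EE\left[\int_0^\infty e^{-\rho t}\big(\ln u(t)-cx^2(t)\big)\,dt\right],
\end{equation}
and the associated Hamilton--Jacobi--Bellman equation is
\begin{equation}\label{HJB}
\rho V=\big(r(x)-bx\big)V'-\ln(-V')-1-cx^2+\tfrac12\sigma^2x^2V''. \tag{HJB}
\end{equation}

For $\sigma=0$ the optimal paths were studied in \cite{MXZ} and \cite{Wa}, and viscosity solutions were used in \cite{KZ}. Expansions for small $\sigma$ appear in \cite{GKW}. Kossioris, Loulakis and Souganidis \cite{KLS} considered the usual $r$ and showed that $V$ is finite exactly when $\sigma^2<\rho+2b$. In that range they proved that $V$ is a constrained viscosity solution of \eqref{HJB}, and they found its behaviour at infinity up to a term $o(1)$. They also proved comparison between a subsolution $v$ and a supersolution $w$ that are continuous and strictly decreasing and satisfy
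\begin{equation}\label{old}
v'\le-\delta<0\qquad\text{and}\qquad w\ge-C(1+x^q),
\end{equation}
with $q=2$. Koutsimpela and Loulakis extended these results to a class of sigmoid rates $r$ in \cite{KL1}. In \cite[Theorem 2]{KL2} they allowed every $q$ below a critical exponent $\kappa$ when $\sigma>0$, and every $q$ when $\sigma=0$. To our knowledge this is the strongest comparison result available for \eqref{HJB}.

These proofs linearize the equation, and the gradient bound in \eqref{old} is what makes the logarithm Lipschitz. They give no information on solutions outside the class \eqref{old}. It is known that Bellman equations of economic models can have many solutions; see \cite{Ho}.

In the present work we replace the assumptions on continuity, monotonicity, gradient, growth and $\sigma$ by a condition that is necessary and sufficient. We attach to each function two numbers, its trace at infinity. A subsolution that is bounded above near zero lies below a supersolution if and only if their traces are ordered. We then list all constrained solutions. For $0<\sigma^2<\rho+2b$ there is a family of bounded solutions and a family behaving like $-\la x^\kappa$, and $V$ is the only solution between them. For $\sigma=0$ the second family is absent, and for $\sigma^2\ge\rho+2b$ only the first remains.

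When $V$ is finite and $r$ is analytic at infinity, we also replace the asymptotic formula of \cite{KLS} by a convergent series. For the usual $r$ and small $\rho$ we find the exact order of the term $o(1)$, which turns out to decay very slowly. Finally, for $0<\sigma^2<\rho+2b$, we determine which boundary values on a truncated domain recover $V$ in the limit.

The proofs combine explicit barriers with two known devices. One is to perturb a supersolution by a convex combination, as in \cite{Is1} and \cite{DL}. The other is to use a singular barrier in place of a boundary condition; see \cite{BCR} and, for a recent use on the half-line, \cite{Zh}.

\section{The general setting and the main results}

Throughout, $\rho,b,c>0$ and $\sigma\ge0$, and $r:[0,\infty)\to[0,R]$ is locally Lipschitz, with $R<\infty$. The Brownian motion $W$ is defined on a filtered probability space satisfying the usual conditions. A control is admissible if it is positive, progressively measurable and almost surely locally integrable, and $\EE\int_0^\infty e^{-\rho t}(\ln u(t))^+dt<\infty$.

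Let $L\phi=\rho\phi+bx\phi'-\frac12\sigma^2x^2\phi''$. Then
\[
Lx^m=P(m)x^m,\qquad P(m)=\rho+bm-\tfrac12\sigma^2m(m-1).
\]
We denote the negative root of $P$ by $-\nu$. If $\sigma>0$ there is a second root $\kappa>1$, and $\kappa>2$ if and only if $P(2)=\rho+2b-\sigma^2$ is positive. We set
\[
h=\frac{R+1}{\rho}\qquad\text{and, if }\sigma^2<\rho+2b,\qquad A=\frac{c}{\rho+2b-\sigma^2}.
\]

For $u>0$ let $F_u[\phi]=L\phi-(u+r)\phi'-\ln u+cx^2$. Equation \eqref{HJB} reads $F[V]=0$, where
\[
F[\phi]=F(x,\phi,\phi',\phi'')=\inf_{u>0}F_u[\phi]=L\phi-r\phi'+\ln(-\phi')+1+cx^2
\]
and $\ln(-p)=-\infty$ for $p\ge0$, as in \cite{KLS}. Subsolutions ($F\le0$) and supersolutions ($F\ge0$) are understood in the viscosity sense. They are real valued and, respectively, upper and lower semicontinuous. The function $e^F-1$ has the sign of $F$ and is finite, continuous and proper, so the general theory of \cite{CIL} applies. A \emph{constrained solution} is a function in $C([0,\infty))$ that is a subsolution in $[0,\infty)$ and a supersolution in $(0,\infty)$.

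The \emph{trace} of $v:(0,\infty)\to\RR$ is the pair $\tr v=(\alpha(v),\beta(v))\in[-\infty,\infty]^2$ given by
\[
\alpha(v)=\liminf_{x\to\infty}v(x),\qquad
\beta(v)=\begin{cases}\displaystyle\liminf_{x\to\infty}x^{-\kappa}v(x)&\text{if }\sigma>0,\\ 0&\text{if }\sigma=0.\end{cases}
\]
Pairs are ordered componentwise. The three theorems below are proved in Section 4. The first is the comparison principle.

\begin{thm}\label{comparison}
Let $\sigma\ge0$. Let $v$ be a subsolution of \eqref{HJB} in $(0,\infty)$ that is bounded above near $0$, and let $w$ be a supersolution in $(0,\infty)$. Then
\[
v\le w\ \text{ in }(0,\infty)\qquad\text{if and only if}\qquad \tr v\le\tr w .
\]
\end{thm}

Under \eqref{old}, with $q<\kappa$ if $\sigma>0$, we have $\tr v\le(-\infty,0)\le\tr w$. So Theorem \ref{comparison} contains the comparison theorems of \cite{KLS}, \cite{KL1} and \cite{KL2}.

The second theorem classifies the solutions. Put
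\[
\Theta_+=\{(a,0):a\in\RR\},\qquad\theta_*=(-\infty,0),\qquad\Theta_-=\{(-\infty,-\la):0<\la<\infty\},
\]
and define the totally ordered set
\[
\Theta=\begin{cases}
\{\theta_*\}\cup\Theta_+&\text{if }\sigma=0,\\
\Theta_-\cup\{\theta_*\}\cup\Theta_+&\text{if }0<\sigma^2<\rho+2b,\\
\Theta_+&\text{if }\sigma^2\ge\rho+2b.
\end{cases}
\]

\begin{thm}\label{class}
(i) The trace is an order preserving bijection from the set of all constrained solutions of \eqref{HJB} onto $\Theta$. As $x\to\infty$, the solutions $V_\theta$ with trace $\theta\in\Theta$ satisfy
\[
V_{(a,0)}(x)\to a,\qquad V_{\theta_*}(x)\sim-Ax^2,\qquad V_{(-\infty,-\la)}(x)\sim-\la x^\kappa .
\]
(ii) If $\sigma>0$, each $V_\theta$ belongs to $C^2((0,\infty))$, and each point of $[0,\infty)\times\RR$ lies on the graph of exactly one $V_\theta$.\\[1mm]
(iii) If $\sigma^2<\rho+2b$, the welfare function is $V=V_{\theta_*}$.
\end{thm}

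Thus for $0<\sigma^2<\rho+2b$ the welfare function is the only constrained solution that is unbounded and $o(x^\kappa)$, and uniqueness is lost if either condition is dropped. For $\sigma=0$ it is the only unbounded constrained solution, and it is the smallest of all supersolutions.

For the third theorem, suppose that $r$ is analytic at infinity, that is, $r(x)=\sum_{j\ge0}r_jx^{-j}$ for large $x$. For the usual rate, $r_0=1$ and $r_1=0$. Let
\[
d=\frac{r_0}{\rho+b},\qquad K=\frac1\rho\left(\frac{2b+\sigma^2}{2\rho}-A(\rho+2b)d^2-2Ar_1-1\right),
\]
and
\[
E(x)=V(x)+A(x+d)^2+\frac1\rho\ln\big[2A(x+d)\big]-K .
\]
The asymptotic formula of \cite{KLS} and \cite{KL1} is the statement $E(x)\to0$.

\begin{thm}\label{expansion}
(i) Let $\sigma^2<\rho+2b$ and let $r$ be analytic at infinity. There are $\gamma,\gamma'\in\RR$, with $\gamma'=0$ unless $\nu$ is an integer, and a function $\Phi$, real analytic near $(0,0)$, such that for all large $x$
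\begin{equation}\label{series}
V(x)=-\frac{\ln x}{\rho}+x^2\,\Phi\Big(\frac1x,\frac{\gamma+\gamma'\ln x}{x^{\nu+2}}\Big)
\end{equation}
and
\begin{equation}\label{rate}
E(x)=(\gamma+\gamma'\ln x)\,x^{-\nu}+O(1/x).
\end{equation}
(ii) Let $r(x)=x^2/(1+x^2)$ and $c=1$, and fix $b$ and $\sigma$ with $\sigma^2<2b$. For all sufficiently small $\rho$ we have $\nu<1$ and $\gamma<0$, so that $E(x)\sim\gamma x^{-\nu}$.
\end{thm}

The following proposition takes the place of \eqref{old} in the proofs. It says that a subsolution which is unbounded below at infinity must fall at least like $-Ax^2$, while a supersolution with $\beta=0$ cannot fall faster.

\begin{propos}\label{key}
Let $v$ be a subsolution in $(0,\infty)$ that is bounded above near $0$, and let $w$ be a supersolution in $(0,\infty)$.\\[1mm]
(i) If $\alpha(v)=-\infty$, then $\sigma^2<\rho+2b$, $\ \beta(v)>-\infty$ and $\limsup_{x\to\infty}v(x)/x^2\le-A$.\\[1mm]
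(ii) If $\sigma^2<\rho+2b$ and $\beta(w)=0$, then $w(x)\ge-A(x+2h)^2$ for all $x>0$.
\end{propos}

\section{The proof of Proposition \ref{key}}

\noindent{\bf Properties of the equation.} We begin with consequences of the formula $F=\inf_uF_u$.

\begin{lemma}\label{basic}
Let $v$ be a subsolution and $w$ a supersolution in an open interval $I\subset(0,\infty)$.\\
(i) The function $w$ is nonincreasing.\\
(ii) If $\chi\in C^2(I)$, $F[\chi]\ge0$ and $0<\mu<1$, then $\mu w+(1-\mu)\chi$ is a supersolution.\\
(iii) For $\eps>0$, $v-\eps x^{-\nu}$ is a subsolution and $w+\eps x^{-\nu}$ is a supersolution.
\end{lemma}

\begin{proof}
(i) Suppose that $x_0<x_1<x_2$ lie in $I$ and $w(x_1)<w(x_2)$. Choose a smooth $\phi$ with $\phi'>0$, $\phi(x_0)<w(x_0)$, $\phi(x_1)=w(x_1)$ and $\phi(x_2)<w(x_2)$. Then $w-\phi$ has a local minimum in $(x_0,x_2)$. At that point $F=-\infty$, a contradiction.

(ii) If $\phi$ touches $\mu w+(1-\mu)\chi$ from below, then $\psi=(\phi-(1-\mu)\chi)/\mu$ touches $w$ from below at the same point. Since $F$ is an infimum of affine operators, $F[\phi]\ge\mu F[\psi]+(1-\mu)F[\chi]\ge0$ there.

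(iii) The function $x^{-\nu}$ is decreasing and $Lx^{-\nu}=0$. Hence $F_u[\phi+\eps x^{-\nu}]\ge F_u[\phi]$ for all $u$ and $\phi$.
\end{proof}

On a bounded interval comparison needs no gradient bound, because the logarithms cancel.

\begin{lemma}\label{local}
Let $0\le x_1<x_2<\infty$. Let $v$ be a subsolution and $w$ a supersolution in $(x_1,x_2)$, respectively upper and lower semicontinuous on $[x_1,x_2]\setminus\{0\}$.\\
(i) If $x_1>0$, then $v-w\le\max\{0,(v-w)(x_1),(v-w)(x_2)\}$.\\
(ii) If $x_1=0$ and $v$ is bounded above near $0$, then $v-w\le\max\{0,(v-w)(x_2)\}$.
\end{lemma}

\begin{proof}
(i) Suppose that $M=\max(v-w)$ exceeds the right side. Let $(y_n,z_n)$ maximize $v(y)-w(z)-\frac n2(y-z)^2$ on $[x_1,x_2]^2$. By \cite[Lemma 3.1]{CIL}, $n(y_n-z_n)^2\to0$ and both points are interior for large $n$. Put $p_n=n(y_n-z_n)$. By \cite[Theorem 3.2]{CIL} there are $Y,Z\in\RR$ with $y_n^2Y-z_n^2Z\le3n(y_n-z_n)^2$ and
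\[
F(y_n,v(y_n),p_n,Y)\le0\le F(z_n,w(z_n),p_n,Z).
\]
The second inequality forces $p_n<0$, so we may subtract. If $\Lambda$ is the Lipschitz constant of $r$ on $[x_1,x_2]$, we get
\[
\rho M\le\rho\big(v(y_n)-w(z_n)\big)\le\big(b+\Lambda+\tfrac32\sigma^2\big)n(y_n-z_n)^2+c(z_n^2-y_n^2)\to0 .
\]
This contradicts $M>0$.

(ii) By Lemma \ref{basic}(i), $w$ is bounded below near $0$, so $v<w+\eps x^{-\nu}$ near $0$. Apply (i) to $v$ and $w+\eps x^{-\nu}$ with a small left endpoint, and let $\eps\to0$.
\end{proof}

In particular, for $v$ and $w$ as in Proposition \ref{key},
\begin{equation}\label{far}
\liminf_{x\to\infty}\,(v-w)(x)\le0\quad\Longrightarrow\quad v\le w\ \text{ in }(0,\infty).
\end{equation}

\medskip
\noindent{\bf Barriers.} Our subsolutions come from the constant control $u=1$.

\begin{lemma}\label{sub}
Let $\sigma^2<\rho+2b$. Put $\Vl_0(x)=-A(x+2h)^2$ and, if $\sigma>0$ and $\la>0$, $\Vl_\la(x)=\Vl_0(x)-\la(x+\kappa h)^\kappa$. All these functions satisfy $F\le F_1\le0$.
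\end{lemma}

\begin{proof}
Let $m>1$ and $z=x+mh$. Then $Lz^m=z^mQ(x/z)$, where
\[
Q(s)=\rho+bms-\tfrac12\sigma^2m(m-1)s^2 .
\]
By concavity, $Q(s)\ge(1-s)\rho+sP(m)$ on $[0,1]$. Therefore
\[
Lz^m-(1+r)(z^m)'\ge z^{m-1}\big(m\rho h+P(m)x-m(1+R)\big)=P(m)\,xz^{m-1}.
\]
The right side is at least $P(2)x^2=cx^2/A$ for $m=2$, and it vanishes for $m=\kappa$.
\end{proof}

The main point of the next lemma is that the constant $C$ does not depend on $\eps$. Bounded supersolutions can therefore follow a parabola for as long as we wish.

\begin{lemma}\label{super}
(i) Let $B>0$ and $BP(2)<c$. There are $\delta,C>0$ such that, for every $\eps\ge0$,
\[
\chi_{B,\eps}(x)=C+\frac1{1+x}-B\,(x^{-\delta}+\eps)^{-2/\delta}
\]
satisfies $F[\chi_{B,\eps}]\ge0$ in $(0,\infty)$. Consequently, for every $a\in\RR$ there is a bounded smooth supersolution with limit $a$ at infinity.\\[1mm]
(ii) Let $\sigma>0$ and $C_0=(b+\sigma^2+\ln4)/\rho$. For every $\la>0$,
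\[
\Vu_\la(x)=C_0-\frac{\ln\la}{\kappa\rho}+\frac1{1+\la^{1/\kappa}x}-\la x^\kappa
\]
satisfies $F[\Vu_\la]\ge0$ in $(0,\infty)$.
\end{lemma}

\begin{proof}
We use twice the bound $L\frac1{1+x}\ge-b-\sigma^2$.

(i) Let $s=(1+\eps x^\delta)^{-1}\in(0,1]$ and $g=(x^{-\delta}+\eps)^{-2/\delta}=x^2s^{2/\delta}$. With $D=x\frac d{dx}$ we have $L=P(D)$, $Ds=-\delta s(1-s)$ and $Dg=2sg$. Hence $g$ is increasing and
\[
Lg=x^2s^{2/\delta}\big(P(2s)+\sigma^2\delta s(1-s)\big).
\]
As $\delta\to0$, the maximum over $s\in[0,1]$ of the coefficient of $x^2$ tends to $\max\{P(2),0\}$. So there are $\delta>0$ and $c'<c$ such that $B\,Lg\le c'x^2$ for all $\eps\ge0$. Since $r\ge0$ and $-\chi_{B,\eps}'\ge(1+x)^{-2}$,
\[
F[\chi_{B,\eps}]\ge\rho C-b-\sigma^2-2\ln(1+x)+(c-c')x^2 ,
\]
which is nonnegative for all large $C$. For $\eps>0$ the function $\chi_{B,\eps}$ is bounded. Its limit $C-B\eps^{-2/\delta}$ can be given any real value by the choice of $C$ and $\eps$.

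(ii) Put $y=\la^{1/\kappa}x$. Then
\[
-\Vu_\la'=\la^{1/\kappa}\big((1+y)^{-2}+\kappa y^{\kappa-1}\big)\ge\tfrac14\la^{1/\kappa}.
\]
As $L$ commutes with dilations and $Lx^\kappa=0$, we also have $L\Vu_\la\ge\rho C_0-\kappa^{-1}\ln\la-b-\sigma^2$. The two bounds give $F[\Vu_\la]\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
(i) Suppose that $\beta(v)=-\infty$, so that $\sigma>0$. Then \eqref{far} gives $v\le\Vu_\la$ for all $\la$. This is impossible, because $\Vu_\la(1)\to-\infty$ as $\la\to\infty$. Hence $\beta(v)>-\infty$.

Let $B>0$ and $BP(2)<c$. Since $\alpha(v)=-\infty$, \eqref{far} gives $v\le\chi_{B,\eps}$ for all $\eps>0$. Letting $\eps\to0$ we obtain $\limsup_{x\to\infty}v(x)/x^2\le-B$. If $P(2)\le0$, then every $B$ is allowed and $\kappa\le2$, which would give $\beta(v)=-\infty$. So $P(2)>0$, and we let $B\uparrow A$.

(ii) If $\sigma>0$, then $\Vl_\la-w\to-\infty$ at infinity for every $\la>0$. By \eqref{far}, $\Vl_\la\le w$, and we let $\la\to0$.

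If $\sigma=0$, let $x_0=(R+1)/b$ and $\ell>x_0$, and put $\psi(x)=((x-x_0)^+)^3/(\ell-x)$ on $(0,\ell)$. Then $\rho\psi+(bx-r-1)\psi'\ge0$, so $F_1[\Vl_0-\eps\psi]\le0$ for $\eps>0$. Since $\psi(x)\to\infty$ as $x\uparrow\ell$, Lemma \ref{local}(ii) gives $\Vl_0-\eps\psi\le w$ on $(0,\ell)$. Let $\eps\to0$ and then $\ell\to\infty$.
\end{proof}

\section{Viscosity solutions and the welfare function}

In this section $\chi$ is a fixed bounded smooth supersolution, given by Lemma \ref{super}(i).

\begin{proof}[Proof of Theorem \ref{comparison}]
Clearly $v\le w$ implies $\tr v\le\tr w$. Assume now that $\tr v\le\tr w$. Since $w$ is nonincreasing, $w(x)\to\alpha(w)<\infty$ and $\beta(w)\le0$. If $\alpha(w)$ is finite, the claim follows from \eqref{far}.

Otherwise $\alpha(v)=-\infty$, and Proposition \ref{key}(i) applies. For $0<\mu<1$ consider the supersolution $w_\mu=\mu w+(1-\mu)\chi$. If $\beta(w)=0$, the two parts of Proposition \ref{key} give
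\[
\limsup_{x\to\infty}x^{-2}(v-w_\mu)\le-A+\mu A<0 .
\]
If $\beta(w)<0$, then $-\infty<\beta(v)\le\beta(w)$, and so
\[
\liminf_{x\to\infty}x^{-\kappa}(v-w_\mu)\le\beta(v)-\mu\beta(w)\le(1-\mu)\beta(w)<0 .
\]
In both cases $v\le w_\mu$ by \eqref{far}. It remains to let $\mu\to1$.
\end{proof}

We turn to the classification. The condition at $x=0$ holds automatically.

\begin{lemma}\label{zero}
If $v\in C([0,\infty))$ is a subsolution in $(0,\infty)$, it is a subsolution in $[0,\infty)$.
\end{lemma}

\begin{proof}
Let $\phi$ be smooth and let $v-\phi$ have a strict maximum over $[0,\eta]$ at $0$. Let $x_\eps$ maximize $v-\eps x^{-\nu}-\phi$ over $(0,\eta]$. As $\eps\to0$, we have $x_\eps\to0$ and $v(x_\eps)-\eps x_\eps^{-\nu}\to v(0)$. By Lemma \ref{basic}(iii),
\[
F\big(x_\eps,v(x_\eps)-\eps x_\eps^{-\nu},\phi'(x_\eps),\phi''(x_\eps)\big)\le0
\]
for small $\eps$, and we pass to the limit.
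\end{proof}

\begin{proof}[Proof of Theorem \ref{class}(i)]
A constrained solution is nonincreasing. If it is bounded, its trace is in $\Theta_+$. If it is not, its trace is in $\Theta\setminus\Theta_+$ by Proposition \ref{key}(i). By Theorem \ref{comparison}, the trace is injective on constrained solutions and preserves the order in both directions.

Given $\theta\in\Theta$, we choose a subsolution and a supersolution, both with trace $\theta$:
\begin{itemize}
\item for $\theta=(a,0)$, the constant $a$ and a bounded smooth supersolution with limit $a$;
\item for $\theta=\theta_*$, the functions $\Vl_0$ and $\chi_{A/2,0}$;
\item for $\theta=(-\infty,-\la)$, the functions $\Vl_\la$ and $\Vu_\la$.
\end{itemize}
Each pair is ordered, by Theorem \ref{comparison}. Perron's method (\cite{Is2}, \cite[Section 4]{CIL}) gives a function $w$ between the two whose upper semicontinuous envelope is a subsolution and whose lower semicontinuous envelope is a supersolution in $(0,\infty)$. Both envelopes have trace $\theta$ and are bounded near $0$, so they coincide by Theorem \ref{comparison}. Thus $w$ is a continuous solution in $(0,\infty)$. Being monotone and bounded near $0$, it extends continuously to $0$, and it is a constrained solution by Lemma \ref{zero}.

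The behaviour at infinity is read from the barriers if $\theta\neq\theta_*$, and from Proposition \ref{key} if $\theta=\theta_*$.
\end{proof}

\begin{lemma}\label{regular}
Let $\sigma>0$ and let $w$ be a constrained solution. For every $\ell>0$ there is $\delta>0$ such that
\begin{equation}\label{slope}
\delta\le\frac{w(x)-w(y)}{y-x}\le\Big(1+\frac{\kappa b}{\rho}\Big)e^{-1-\rho w(y)},\qquad0\le x<y\le\ell .
\end{equation}
Moreover, $w\in C^2((0,\infty))$.
\end{lemma}

\begin{proof}
Fix $y\le\ell$. On $(0,y)$ the function $\phi(x)=w(y)+\delta(y-x)$ satisfies
\[
F[\phi]\le\rho w(0)+(\rho\ell+R)\delta+\ln\delta+1+c\ell^2\le0
\]
if $\delta$ is small. Next let $p=e^{-1-\rho w(y)}$ and
\[
\psi(x)=w(y)+p(y-x)+\frac{bp}{\rho}\,y^{1-\kappa}(y^\kappa-x^\kappa).
\]
On $(0,y)$ we have $L\psi\ge\rho w(y)-bpx+bpy\ge\rho w(y)$ and $-\psi'\ge p$, so $F[\psi]\ge0$. Lemma \ref{local}(ii) gives $\phi\le w\le\psi$ on $[0,y]$. Since $y^\kappa-x^\kappa\le\kappa y^{\kappa-1}(y-x)$, \eqref{slope} follows.

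By \eqref{slope}, the slopes of test functions at points of $(0,\ell)$ lie in a compact subset of $(-\infty,0)$. The equation then bounds $w''$ from both sides in the viscosity sense, locally in $(0,\infty)$. So $w$ is locally $C^{1,1}$ and \eqref{HJB} holds almost everywhere. This identifies $w''$ with a continuous function, and $w$ is $C^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{class}(ii)]
For $\sigma>0$ the set $\Theta$ is order isomorphic to $\RR$, and we give it the order topology. It suffices to show that, for each $y\ge0$, the map $\theta\mapsto V_\theta(y)$ is strictly increasing, continuous and unbounded in both directions.

\emph{Strict monotonicity.} Let $\theta<\theta'$, so that $V_\theta\le V_{\theta'}$. If equality held at some $y>0$, the derivatives would also agree there. Uniqueness for the ordinary differential equation \eqref{HJB} would then give $V_\theta=V_{\theta'}$, which is false.

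To treat $y=0$, let $M$ bound $-V_\theta'$ on $(0,1]$, and take $\eta\in(0,1]$ with $(2\rho+b)\eta\le1/M$. At a point $x\in(0,\eta)$ choose $u=-1/V_\theta'(x)\ge1/M$. Then $F_u[V_\theta](x)=0$, and for $\eps>0$
\[
F\big[V_\theta+\eps(x+\eta)\big]\le F_u\big[V_\theta+\eps(x+\eta)\big]=\eps\big(\rho(x+\eta)+bx-u-r\big)\le0 .
\]
For small $\eps$ this subsolution is below $V_{\theta'}$ at $\eta$, hence on $[0,\eta]$ by Lemma \ref{local}(ii). Thus $V_\theta(0)<V_{\theta'}(0)$.

\emph{Continuity.} Let $\theta_n\to\theta$ monotonically. The functions $V_{\theta_n}$ form a monotone sequence between $V_{\theta_1}$ and $V_\theta$. By the upper bound in \eqref{slope}, they converge locally uniformly on $[0,\infty)$. The limit is a constrained solution, by stability and Lemma \ref{zero}. Its trace lies between $\theta_n$ and $\theta$ for every $n$, so the limit is $V_\theta$.

\emph{Range.} We have $V_{(a,0)}\ge a$ for all $a$. Since $V_\theta(y)\le V_\theta(0)$ and $\Vu_\la(0)\to-\infty$ as $\la\to\infty$, it remains to find, for each $\la$, some $\theta$ with $V_\theta(0)\le\Vu_\la(0)$. If $\sigma^2<\rho+2b$, take $\theta=(-\infty,-\la)$. Otherwise $\kappa\le2$, and Lemma \ref{super}(i) applies with $B=2\la$. Then $\chi_{B,0}(\ell)<\Vu_\la(\ell)$ for some large $\ell$, and so $\chi_{B,\eps}(\ell)<\Vu_\la(\ell)$ for some $\eps>0$. For $\theta=\tr\chi_{B,\eps}$ we get $V_\theta(\ell)<\Vu_\la(\ell)$, and Lemma \ref{local}(ii) concludes the proof.
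\end{proof}

For the recycling rates of \cite{KLS}, \cite{KL1} and \cite{KL2}, part (iii) follows from part (i) and the results of those papers. The verification argument below covers every $r$ considered here.

\begin{proof}[Proof of Theorem \ref{class}(iii)]
Write $w=V_{\theta_*}$. With $Z_t=e^{\sigma W(t)-(b+\sigma^2/2)t}$ and $Y_t=x(t)/Z_t$, equation \eqref{dyn} becomes the pathwise equation
\begin{equation}\label{path}
\dot Y_t=\big(u(t)+r(Z_tY_t)\big)/Z_t,\qquad Y_0=x.
\end{equation}
So \eqref{dyn} has a unique global solution, which is positive for $t>0$ and nondecreasing in the initial point. In particular $V$ is nonincreasing. As $w$ is continuous, it suffices to prove $V\le w$ on $[0,\infty)$ and $V\ge w$ on $(0,\infty)$.

\emph{Upper bound, $\sigma>0$.} Let $w_a=V_{(a,0)}$ and let $u$ be admissible. For $0<t_0<n$ put $\tau_n=n\wedge\inf\{t\ge t_0:x(t)\notin(1/n,n)\}$. It\^o's formula and the inequalities $F_u[w_a]\ge0$ give
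\begin{equation}\label{ito}
\EE\big[e^{-\rho t_0}w_a(x(t_0))\big]\ge\EE\left[\int_{t_0}^{\tau_n}e^{-\rho t}\big(\ln u(t)-cx^2(t)\big)dt+e^{-\rho\tau_n}w_a(x(\tau_n))\right].
\end{equation}
Here $\tau_n\uparrow\infty$ and $w_a$ is bounded. Let $n\to\infty$ and then $t_0\to0$, using monotone convergence for the positive and negative parts of the integrand. We obtain $w_a(x)\ge J(x;u)$. By the continuity proved in part (ii), $w_a\to w$ as $a\to-\infty$. Hence $V\le w$.

\emph{Lower bound, $\sigma>0$.} Fix $y>0$ and let $k=y^{-\kappa}(w(y)-\Vl_0(y))\ge0$. Then $F_1[\Vl_0+kx^\kappa]\le0$. By Lemma \ref{local}(ii), $\Vl_0+kx^\kappa\le w$ on $(0,y]$, with equality at $y$. Since $w\sim-Ax^2$, it follows that
\[
w'(y)\le\Vl_0'(y)+\frac\kappa y\big(w(y)-\Vl_0(y)\big)=-2Ay+o(y)\qquad\text{as }y\to\infty .
\]
Together with Lemma \ref{regular}, this shows that $-1/w'$ is positive, bounded and $C^1$ on $(0,\infty)$. So for $x>0$ equation \eqref{path} with $u(t)=-1/w'(Z_tY_t)$ has a global solution, and this control is admissible. For it, \eqref{ito} holds with equality, with $t_0=0$ and with $w$ in place of $w_a$. As $w$ is bounded above, letting $n\to\infty$ gives $w(x)\le J(x;u)\le V(x)$.

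\emph{Upper bound, $\sigma=0$.} We may restrict ourselves to deterministic controls. We claim that, for all $x\ge0$ and $T>0$,
\begin{equation}\label{superopt}
w(x)\ge f(T):=\int_0^Te^{-\rho t}\big(\ln u(t)-cx^2(t)\big)dt+e^{-\rho T}w(x(T)).
\end{equation}
First let $u$ be a constant different from $bx-r(x)$. Then $x(\cdot)$ is $C^1$ with nonvanishing derivative. Changing variables in the first order viscosity inequality $F_u[w]\ge0$, we find that $C^1$ functions touching $f$ from below have nonpositive slope. As in Lemma \ref{basic}(i), $f$ is nonincreasing, which gives \eqref{superopt}. The excluded constant is covered by continuity, and piecewise constant controls by iteration.

For a general $u$, divide $[0,T]$ into $n$ equal intervals and replace $u$ on each by its average with respect to $e^{-\rho t}dt$. By Jensen's inequality this does not decrease $\int_0^Te^{-\rho t}\ln u\,dt$. The new controls converge to $u$ in $L^1(0,T)$, so their trajectories converge uniformly. This proves \eqref{superopt}.

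If $J(x;u)>-\infty$, then $e^{-\rho T}x^2(T)\to0$ along some sequence $T\to\infty$. Since $w\ge\Vl_0$, \eqref{superopt} gives $w(x)\ge J(x;u)$.

\emph{Lower bound, $\sigma=0$.} The function $V$ is finite, as $J(\cdot\,;1)\le V\le w$. Concatenating controls gives, for every constant $u>0$,
\[
V(x)\ge\int_0^Te^{-\rho t}\big(\ln u-cx^2(t)\big)dt+e^{-\rho T}V(x(T)).
\]
This inequality passes to the lower semicontinuous envelope $\tilde V$ of $V$. If $\phi$ touches $\tilde V$ from below at $x>0$, then dividing by $T$ and letting $T\to0$ gives $F_u[\phi](x)\ge0$. Hence $\tilde V$ is a supersolution. When $\sigma=0$ every trace is at least $\theta_*$, so Theorem \ref{comparison} yields $w\le\tilde V\le V$.
\end{proof}

For Theorem \ref{expansion} we need comparison in a neighbourhood of infinity.

\begin{lemma}\label{exterior}
Let $\sigma^2<\rho+2b$ and $\ell>0$. Let $v,w\in C([\ell,\infty))$ be a subsolution and a supersolution in $(\ell,\infty)$, both asymptotic to $-Ax^2$. If $v(\ell)\le w(\ell)$, then $v\le w$.
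\end{lemma}

\begin{proof}
For $0<\mu<1$ the function $v-\mu w-(1-\mu)\chi$ tends to $-\infty$. By Lemmas \ref{basic}(ii) and \ref{local}(i) it is at most $(1-\mu)|w(\ell)-\chi(\ell)|$ on $[\ell,\infty)$. Let $\mu\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{expansion}]
(i) We look for classical solutions of the form $U=x^2y(x)-\rho^{-1}\ln x$. Put $s=1/x$, $D=x\frac d{dx}$ and
\[
q=-\frac{U'}x=\frac{s^2}\rho-(D+2)y .
\]
Since $L\ln x=\rho\ln x+b+\sigma^2/2$, the equation $x^{-2}F[U]=0$ reads
\begin{equation}\label{yeq}
P(D+2)y+c+s\,r(1/s)\,q+s^2\Big(\ln q+1-\frac{2b+\sigma^2}{2\rho}\Big)=0 .
\end{equation}
At $(s,y,Dy)=(0,-A,0)$ we have $q=2A>0$. So \eqref{yeq} has the form treated in Lemma \ref{normal} of the appendix.

By Theorem \ref{class}, $\ell^{-2}(V(\ell)+\rho^{-1}\ln\ell)\to-A$ as $\ell\to\infty$. For large $\ell$, Lemma \ref{normal} therefore gives a classical solution $U$ on $[\ell,\infty)$ with $U(\ell)=V(\ell)$, $U\sim-Ax^2$ and, for large $x$,
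\[
y=\Phi(s,\xi),\qquad\xi=(\gamma+\gamma'\ln x)\,x^{-\nu-2}.
\]
Applying Lemma \ref{exterior} twice gives $V=U$ on $[\ell,\infty)$, which is \eqref{series}.

Write $\Phi(s,\xi)=-A+y_1s+y_2s^2+\xi+O(|s|^3+|s\xi|+\xi^2)$. The functions $\xi$, $D\xi$ and $D^2\xi$ are $o(s^2)$. Hence $q=2A-y_1s+O(s^2)$, and the terms of order $s$ and $s^2$ in \eqref{yeq} give
\[
(\rho+b)y_1+2Ar_0=0,\qquad\rho y_2-r_0y_1+2Ar_1+\ln(2A)+1-\frac{2b+\sigma^2}{2\rho}=0 .
\]
Thus $y_1=-2Ad$ and $y_2=K-Ad^2-\rho^{-1}\ln(2A)$. It follows that $E=x^2\xi+O(1/x)$, which is \eqref{rate}.

(ii) Assume $\rho<b+\sigma^2$. This means that $P(-1)<0$, that is, $\nu<1$. Let
\[
U_0(x)=-A(x+d)^2-\frac1\rho\ln(2Ax)+K,\qquad k=\frac{A(2+d)}{b+\sigma^2-\rho},
\]
and
\begin{equation}\label{Gamma}
\Gamma=\min\left\{\frac1\nu\Big(\frac1\rho-k\Big),\ U_0(1)-k-\frac1\rho\ln\frac{b+\rho}{\sqrt{2e}}\right\}.
\end{equation}
Suppose that $\Gamma>0$, and put $w=U_0-\Gamma x^{-\nu}-k/x$. A direct computation gives
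\[
Lw+1+x^2=-2A(x+d)-\ln(2Ax)+\frac{A(2+d)}x .
\]
For $x\ge1$ we also have
\[
-w'\ge2A(x+d)+\frac1x\Big(\frac1\rho-\nu\Gamma-k\Big)\ge2A(x+d).
\]
Since $1-r=1/(1+x^2)$ and $2x(x+d)\le(2+d)(1+x^2)$, it follows that
\[
F[w]\ge\frac{A(2+d)}x-\frac{2A(x+d)}{1+x^2}\ge0\qquad\text{for }x\ge1 .
\]
By \cite[Lemma 3.5]{KLS}, $V(0)\le\rho^{-1}\ln\big((b+\rho)/\sqrt{2e}\big)$. Hence $V(1)\le V(0)\le w(1)$, and Lemma \ref{exterior} gives $V\le w$ on $[1,\infty)$. Therefore
\begin{equation}\label{Ebound}
E(x)=V(x)-U_0(x)+\frac1\rho\ln\Big(1+\frac dx\Big)\le-\Gamma x^{-\nu}+\frac d{\rho x},\qquad x\ge1 .
\end{equation}
In particular $\gamma\le-\Gamma<0$.

It remains to check that $\Gamma>0$ for small $\rho$. As $\rho\to0$, the numbers $A$, $d$ and $k$ have finite positive limits, while $\rho/\nu$ and $\rho^2K$ both tend to $b+\sigma^2/2$. Hence $\rho^2\Gamma\to b+\sigma^2/2>0$.
\end{proof}

\section{Boundary values for numerical schemes}

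The schemes of \cite{KLS} and \cite{KL1} solve the equation on an interval $[0,\ell]$, with a value at $\ell$ taken from the asymptotic formula. At the level of the differential equation, Theorem \ref{class} tells us exactly which values may be used.

\begin{clr}\label{trunc}
Let $0<\sigma^2<\rho+2b$ and $g:(0,\infty)\to\RR$. For each $\ell>0$ there is a unique $w_\ell\in C([0,\ell])$ that solves \eqref{HJB} in $(0,\ell)$ and satisfies $w_\ell(\ell)=g(\ell)$. As $\ell\to\infty$, $w_\ell\to V$ locally uniformly on $[0,\infty)$ if and only if
\[
g(\ell)\to-\infty\qquad\text{and}\qquad\ell^{-\kappa}g(\ell)\to0 .
\]
\end{clr}

\begin{proof}
By Theorem \ref{class}(ii) and Lemma \ref{local}(ii), $w_\ell$ is the restriction of the solution $V_{\theta(\ell)}$ whose graph contains $(\ell,g(\ell))$. The family $V_\theta$ is strictly increasing and locally uniformly continuous in $\theta$. So $w_\ell\to V$ if and only if $\theta(\ell)\to\theta_*$. This means that, for all $a\in\RR$ and $\la>0$,
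\[
V_{(-\infty,-\la)}(\ell)<g(\ell)<V_{(a,0)}(\ell)\qquad\text{for all large }\ell .
\]
By Theorem \ref{class}(i), this is equivalent to the stated condition.
\end{proof}

The value supplied by the asymptotic formula satisfies this condition, but it can be far from $V(\ell)$. Take the usual $r$, the parameters $(b,c,\rho)=(0.65,1,0.03)$ used in \cite{KL1}, and $\sigma=0.1$. Then
\[
A=0.757\ldots,\quad d=1.470\ldots,\quad K=621.8\ldots,\quad k=4.17\ldots,\quad\nu=0.0457\ldots .
\]
Both entries in \eqref{Gamma} exceed $630$, and $d/\rho<50$. So \eqref{Ebound} gives
\[
E(\ell)\le-580\,\ell^{-0.046}\qquad\text{for all }\ell\ge1 .
\]
For these parameters the asymptotic formula overestimates $V(\ell)$ by more than $1$ whenever $1\le\ell\le10^{60}$. By Corollary \ref{trunc}, the truncated problems converge all the same.

\appendix
\section{}

We use two classical results on real analytic vector fields; see \cite[Sections 5 and 7]{IY}. By the Hadamard--Perron theorem, the local stable manifold of a hyperbolic equilibrium is analytic and tangent to the stable subspace. By the Poincar\'e--Dulac theorem, near an equilibrium with eigenvalues $-1$ and $-n$, $n>1$, a planar field takes in suitable analytic coordinates the form
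\begin{equation}\label{PD}
\dot\zeta=-\zeta,\qquad\dot\xi=-n\xi+k\zeta^n,
\end{equation}
where the last term is absent unless $n$ is an integer.

\begin{lemma}\label{normal}
Let $\sigma^2<\rho+2b$, $n=\nu+2$ and $D=x\frac d{dx}$, and let $N$ be real analytic near $(0,-A,0)$. If $\ell$ is large and $y_0$ is close to $-A$, the equation
\[
P(D+2)y+c+x^{-1}N(x^{-1},y,Dy)=0
\]
has a smooth solution on $[\ell,\infty)$ with $y(\ell)=y_0$ such that, for large $x$,
\[
y(x)=\Phi\big(x^{-1},(\gamma+\gamma'\ln x)x^{-n}\big).
\]
Here $\Phi(s,\xi)$ is real analytic near $(0,0)$, $\Phi(0,0)=-A$, $\partial_\xi\Phi(0,0)=1$, and $\gamma'=0$ unless $n$ is an integer.
\end{lemma}

\begin{proof}
We take $\ln x$ as time and put $s=1/x$, so that $Ds=-s$. We first find an analytic $f$ with $f(0,-A)=0$ and $\partial_yf(0,-A)=-n$ such that the solutions of
\begin{equation}\label{planar}
Ds=-s,\qquad Dy=f(s,y)
\end{equation}
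near $(0,-A)$ solve the given equation.

If $\sigma=0$, then $P(D+2)y=bDy+(\rho+2b)y$ and $n=(\rho+2b)/b$. The implicit function theorem provides $f$.

If $\sigma>0$, the equation is an autonomous analytic system for $(s,y,Dy)$ with equilibrium $(0,-A,0)$. Its eigenvalues are $-1$ and the roots of $P(\cdot+2)$, namely $-n$ and $\kappa-2>0$. The stable subspace is spanned by $(0,1,-n)$ and a vector with nonzero first component. So the stable manifold is the graph $Dy=f(s,y)$ of a function with the required properties.

The point $(0,-A)$ is a sink of \eqref{planar} with eigenvalues $-1$ and $-n$. The trajectory through $(1/\ell,y_0)$ therefore stays near it and converges to it. In the coordinates \eqref{PD} this trajectory is
\[
\zeta=\zeta_0/x,\qquad\xi=(\gamma+\gamma'\ln x)x^{-n},
\]
with $\gamma'=k\zeta_0^n$ if $n$ is an integer and $\gamma'=0$ otherwise. Write $y=\Psi(\zeta,\xi)$ and put $\Phi(s,\xi)=\Psi(\zeta_0s,\xi)$. The eigenvector of \eqref{planar} for $-n$ is $(0,1)$, so $\partial_\xi\Psi(0,0)\ne0$. Rescaling $\xi$ makes this derivative equal to $1$.
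\end{proof}

\begin{thebibliography}{99}

\bibitem{BCR} M. Bardi, A. Cesaroni and L. Rossi, \emph{Nonexistence of nonconstant solutions of some degenerate Bellman equations and applications to stochastic control}, ESAIM Control Optim. Calc. Var. 22 (2016), 842--861.

\bibitem{CLB} S. R. Carpenter, D. Ludwig and W. A. Brock, \emph{Management of eutrophication for lakes subject to potentially irreversible change}, Ecol. Appl. 9 (1999), 751--771.

\bibitem{CIL} M. G. Crandall, H. Ishii and P.-L. Lions, \emph{User's guide to viscosity solutions of second order partial differential equations}, Bull. Amer. Math. Soc. 27 (1992), 1--67.

\bibitem{DL} F. Da Lio and O. Ley, \emph{Uniqueness results for second-order Bellman--Isaacs equations under quadratic growth assumptions and applications}, SIAM J. Control Optim. 45 (2006), 74--106.

\bibitem{GKW} D. Grass, T. Kiseleva and F. Wagener, \emph{Small-noise asymptotics of Hamilton--Jacobi--Bellman equations and bifurcations of stochastic optimal control problems}, Commun. Nonlinear Sci. Numer. Simul. 22 (2015), 38--54.

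\bibitem{Ho} Y. Hosoya, \emph{On the fragility of the basis on the Hamilton--Jacobi--Bellman equation in economic dynamics}, arXiv:2203.10595.

\bibitem{IY} Yu. Ilyashenko and S. Yakovenko, \emph{Lectures on Analytic Differential Equations}, Grad. Stud. Math. 86, Amer. Math. Soc., 2008.

\bibitem{Is1} H. Ishii, \emph{A simple, direct proof of uniqueness for solutions of the Hamilton--Jacobi equations of eikonal type}, Proc. Amer. Math. Soc. 100 (1987), 247--251.

\bibitem{Is2} H. Ishii, \emph{Perron's method for Hamilton--Jacobi equations}, Duke Math. J. 55 (1987), 369--384.

\bibitem{KLS} G. T. Kossioris, M. Loulakis and P. E. Souganidis, \emph{The deterministic and stochastic shallow lake problem}, in: Probability and Analysis in Interacting Physical Systems, Springer, 2019. Numbering follows arXiv:1712.04210.

\bibitem{KZ} G. Kossioris and C. Zohios, \emph{The value function of the shallow lake problem as a viscosity solution of a HJB equation}, Quart. Appl. Math. 70 (2012), 625--657.

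\bibitem{KL1} A. Koutsimpela and M. Loulakis, \emph{On the optimally controlled stochastic shallow lake}, arXiv:2309.02885.

\bibitem{KL2} A. Koutsimpela and M. Loulakis, \emph{Optimal control, viscosity approximation and Arrhenius law for the shallow lake problem}, arXiv:2401.07642.

\bibitem{MXZ} K.-G. M\"aler, A. Xepapadeas and A. de Zeeuw, \emph{The economics of shallow lakes}, Environ. Resource Econ. 26 (2003), 603--624.

\bibitem{Wa} F. O. O. Wagener, \emph{Skiba points and heteroclinic bifurcations, with applications to the shallow lake system}, J. Econom. Dynam. Control 27 (2003), 1533--1561.

\bibitem{Zh} X. Zhu, \emph{Local monotonicity and comparison without a boundary condition for degenerate Hamilton--Jacobi--Bellman equations}, arXiv:2612.11145.

\end{thebibliography}

\end{document}
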